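\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[ruled]{algorithm2e}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\tmc}{t_{\rm MC}}

\title{Randomized Krylov space estimators with prescribed bias:\\
uniqueness for one vector, no optimum for a block}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Randomized block Krylov estimators of the trace and log-determinant converge quickly, but they are biased. We ask how far the same matrix-vector products can reduce the variance when the bias is prescribed. For one starting vector and a matrix of order $n$, the first $n/2$ products cannot reduce it at all: an arbitrary function of the Lanczos coefficients is determined by its expectation. In particular, Girard's estimator, which uses only the first product, is the best unbiased trace estimator. The threshold $n/2$ is exact. Uniqueness also holds for any block size if the moments are summed over the columns. When the full data of two or more columns are used, we show that no best unbiased trace estimator exists. The proofs combine Jack polynomials with a splitting of random tridiagonal matrices.

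\medskip\noindent
\textbf{Keywords} Randomized algorithm $\cdot$ Krylov space method $\cdot$ Trace estimator $\cdot$ Log-determinant estimator $\cdot$ Complete statistic $\cdot$ Jack polynomial

\smallskip\noindent
\textbf{Mathematics Subject Classification} 68W20 $\cdot$ 65C05 $\cdot$ 62B05 $\cdot$ 15A15
\end{abstract}

\section{Introduction}\label{sec:1}

Traces and log-determinants of large Hermitian positive semi-definite matrices are needed in cross validation, Bayesian inversion and Gaussian process modelling. Often the matrix $A$ is available only as a routine that multiplies it by a vector. The products then dominate the cost, and one wants to extract as much as possible from each of them.

For the trace, the classical method is the Monte Carlo estimator of Girard \cite{girard} and Hutchinson \cite{hutchinson}. With a Gaussian matrix $\Omega$ of size $n\times l$, its normalized form is
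\begin{equation}\label{eq:mc}
\Tr(A)\approx \tmc=n\,\frac{\Tr(\Omega^*A\Omega)}{\Tr(\Omega^*\Omega)} .
\end{equation}
It is unbiased, but it does not profit from decay of the eigenvalues. Saibaba et al.\ \cite{saibaba} proposed to use $\Tr(T)$ instead, where $T$ is the compression of $A$ to a subspace found by subspace iteration. Li and Zhu \cite{lizhu} kept all the iterates $A\Omega,A^2\Omega,\dots$ and obtained a more accurate block Krylov estimator. Both always underestimate the trace. Later work removed the bias by applying Monte Carlo to the remainder, with vectors that are independent of the subspace. These are fresh vectors in Hutch++ \cite{hutchpp} and in the method of Chen and Hallman \cite{chenhallman}, and left-out columns in XTrace \cite{xtrace}. Bhattacharjee et al.\ \cite{bhatta} reduced the variance within a single Krylov sequence by resetting the weights of converged Ritz values, which again introduces a bias.

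For the log-determinant the picture is similar. One can apply Monte Carlo to $\Tr p(A)$, where $p$ is a polynomial close to $\log(1+t)$ \cite{han}, or use Lanczos quadrature \cite{ubaru}. The bias is then an approximation error that is known in advance to be small, and the variance is that of Monte Carlo. The estimator $\log\det(I+T)$ of \cite{saibaba,lizhu} exploits decay, but its bias includes the entire part of the spectrum that the subspace misses.

Little is known about optimal estimators. Wimmer et al.\ \cite{wimmer} found the best unbiased trace estimator among those that are linear in nonadaptive quadratic-form queries. For nonlinear estimators, Epperly et al.\ \cite{xtrace} and Hallman \cite{hallman} derived symmetries that an optimal one must have. These are necessary conditions and do not say whether a minimum-variance estimator exists; see also \cite[Section 2.5]{flextrace}.

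The lesson of \cite{lizhu} is that no member of a Krylov sequence should be thrown away. For low-rank approximation, even one starting vector is remarkably effective \cite{mmm}. This suggests the following question. \emph{Do the later members of the sequence help when the bias is not allowed to change, and is there a best way to use them?} We consider arbitrary measurable functions of $\Omega,A\Omega,\dots,A^q\Omega$ and obtain these answers.
\begin{enumerate}
\item For $l=1$ and $2q\le n$ they do not help. A function of the Lanczos coefficients is determined by its expectation, and \eqref{eq:mc} is the best unbiased trace estimator. Uniqueness holds for every $l$ if only the sums $\Tr(\Omega^*A^j\Omega)$ are used.
\item As soon as $2q>n$, uniqueness fails and \eqref{eq:mc} can be improved at almost every matrix.
\item For $l\ge2$ and $2ql\le n$, where leaving out a column is known to help, no unbiased trace estimator is best.
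\end{enumerate}
In statistical language \cite{lehmann}, the Lanczos coefficients of a random vector form a complete statistic for the spectrum exactly until the process is half finished. We are not aware of an earlier result of this kind.

Section \ref{sec:2} fixes the setting and collects the results that we quote. Section \ref{sec:3} states the theorems, compares them with earlier work and proves them. Section \ref{sec:4} works out two examples, and Section \ref{sec:5} lists what remains open.

\section{Preliminaries}\label{sec:2}

We describe the classes of estimators, then recall two known tools and the algorithm of \cite{lizhu}.

\subsection{Assumptions}\label{sec:2.1}

Let $\F=\R$ and $\beta=1$, or $\F=\mathbb{C}$ and $\beta=2$. Arithmetic is exact and $n\ge2$. The unknown matrix belongs to
\[
\cS=\{A\in\F^{n\times n}: A=A^*,\ 0\prec A\prec I\}
\]
and has eigenvalues $\lambda=(\lambda_1,\dots,\lambda_n)$. The upper bound $I$ is only a normalization and may be replaced by any positive multiple of $I$. ``Almost every $A$'' refers to Lebesgue measure. Under this measure the eigenvalues have density proportional to $\prod_{i<j}|\lambda_i-\lambda_j|^\beta$, so for properties of the spectrum it means the same as ``almost every $\lambda$''.

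The starting block $\Omega=(\omega_1,\dots,\omega_l)$ has independent standard Gaussian entries over $\F$. We write $\E_A$ and $\Var_A$ for expectation and variance with $A$ fixed. The number of block products is $q$, and we put
\[
d=2q,\qquad \theta=\beta l/2 .
\]
The data $\Omega,A\Omega,\dots,A^q\Omega$ determine the moments
\[
G_j=\frac{\Omega^*A^j\Omega}{\|\Omega\|_F^2},\qquad m_j=\Tr(G_j),\qquad 0\le j\le d .
\]
We distinguish three classes of Borel functions.
\begin{itemize}
\item A \emph{Krylov estimator} is a function of the data and of an independent random seed.
\item A \emph{block estimator} is a function of $G=(G_0,\dots,G_d)$.
\item A \emph{pooled estimator} is a function of $m=(m_1,\dots,m_d)$.
\end{itemize}
Block estimators do not depend on the coordinate system or on the scale of $\Omega$. For $l=1$ the last two classes coincide and consist of all functions of the first $2q$ Lanczos coefficients. For general $l$, the vector $m$ is what Chebyshev methods \cite{han} with Gaussian vectors and the global Lanczos process \cite{bellalij} retain, apart from the factor $\|\Omega\|_F^2$. That factor is independent of $G$, and averaging it out cannot increase the variance.

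Every estimator $g$ is assumed to satisfy $\sup_{A\in\cS}\E_Ag^2<\infty$. It is an \emph{unbiased trace estimator} if $\E_Ag=\Tr(A)$ for almost every $A\in\cS$. A Krylov estimator can be made exact at a single matrix by building that matrix into it. We therefore measure the error on average over the eigenvectors,
\[
\mathcal{E}_g(A)=\int \E_{UAU^*}\bigl(g-\Tr(A)\bigr)^2\,dU,
\]
where $dU$ is Haar measure on the orthogonal or unitary group. For a block estimator this is the ordinary mean square error.

Expanding $\Omega$ in the eigenvectors of $A$ gives
\begin{equation}\label{eq:weights}
m_j=\sum_{i=1}^n w_i\lambda_i^j,\qquad w\sim{\rm Dirichlet}(\theta,\dots,\theta).
\end{equation}
We denote the law of $m$ by $\PP_\lambda$. The estimator \eqref{eq:mc} is $\tmc=nm_1$, and the covariance matrix of the Dirichlet law gives
\begin{equation}\label{eq:varmc}
\Var_A(\tmc)=\frac{n}{n\theta+1}\Bigl\|A-\frac{\Tr(A)}{n}I\Bigr\|_F^2 .
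\end{equation}

\subsection{Jack polynomials and tridiagonal matrices}\label{sec:2.2}

Let $P_\mu$ be the monic Jack polynomial with parameter $\alpha=1/\theta$, indexed by a partition $\mu=(\mu_1\ge\mu_2\ge\cdots)$. We need two of its properties \cite[Chapter VI, Section 10]{macdonald}.
\begin{enumerate}
\item $P_\mu$ is the monomial symmetric polynomial of $\mu$ plus a combination of those of partitions below $\mu$ in dominance order. Hence its degree in each variable is at most $\mu_1$, and the $P_\mu$ with at most $r$ parts form a homogeneous basis of the symmetric polynomials in $r$ variables.
\item There are constants $c_\mu>0$ such that, as power series,
\begin{equation}\label{eq:cauchy}
\prod_{k=1}^d\prod_{i=1}^n(1-\xi_k\lambda_i)^{-\theta}=\sum_\mu c_\mu P_\mu(\xi)P_\mu(\lambda).
\end{equation}
The sum is over partitions with at most $\min\{d,n\}$ parts.
\end{enumerate}

Next, let $J$ be a real symmetric tridiagonal matrix with diagonal $a_1,\dots,a_n$ and positive off-diagonal $b_1,\dots,b_{n-1}$. Such matrices correspond bijectively to pairs $(\lambda,w)$, where $\lambda_1>\dots>\lambda_n$ are the eigenvalues and $w_i>0$ are the squared first components of the unit eigenvectors. Dumitriu and Edelman \cite[Theorem 2.12 and its proof]{de} showed that, for every $\theta>0$,
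\begin{equation}\label{eq:de}
\prod_{j=1}^{n-1}b_j^{2\theta(n-j)-1}\,da\,db
={\rm const}\cdot\prod_{i<j}|\lambda_i-\lambda_j|^{2\theta}\prod_{i=1}^nw_i^{\theta-1}\,d\lambda\,dw .
\end{equation}
We have cancelled the factor $\exp(-\Tr(J^2)/2)$ from both sides of their identity.

\subsection{Randomized block Krylov algorithm}\label{sec:2.3}

The method of Li and Zhu is the following. We count the product needed to form $T$, so their depth parameter is our $q-1$.

\medskip
\begin{algorithm}[H]
\caption{Randomized block Krylov space method \cite{lizhu}}\label{alg:1}
\KwIn{$A$; a starting block $\Omega\in\F^{n\times l}$; $q\ge2$.}
\KwOut{The estimates $\Tr(T)$ and $\log\det(I+T)$.}
1. Compute an orthonormal basis $Q$ of the range of $(A\Omega,\dots,A^{q-1}\Omega)$\;
2. Form $T=Q^*AQ$.
\end{algorithm}
\medskip

The eigenvalues of $T$ are determined by $G_2,\dots,G_{2q-1}$, so both outputs are block estimators.

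\section{Algorithms and error analysis}\label{sec:3}

We first recall how a second column removes the bias of $\Tr(T)$. The main theorems and their proofs follow.

\subsection{Algorithms}\label{sec:3.1}

Algorithm \ref{alg:2} is the leave-one-out construction of Epperly et al.\ \cite{xtrace} applied to Algorithm \ref{alg:1}. Its use with deeper Krylov spaces was suggested by Hallman \cite{hallman}. We include it for comparison and claim no novelty for it.

\medskip
\begin{algorithm}[H]
\caption{Leave-one-out block Krylov trace estimator}\label{alg:2}
\KwIn{$A$; a Gaussian block $\Omega\in\F^{n\times l}$ with $l\ge2$; $q\ge2$.}
\KwOut{An unbiased estimate $t_{\rm LOO}$ of $\Tr(A)$.}
1. For each $i$, obtain $Q_i$ and $T_i$ from Algorithm \ref{alg:1} with the column $\omega_i$ deleted\;
2. Set $z_i=(I-Q_iQ_i^*)\omega_i$\;
3. Set $t_{\rm LOO}=\frac1l\sum_{i=1}^l\bigl(\Tr(T_i)+z_i^*Az_i\bigr)$.
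\end{algorithm}
\medskip

Only $A\Omega,\dots,A^q\Omega$ are needed. The matrix $R_i=(I-Q_iQ_i^*)A(I-Q_iQ_i^*)$ is positive semi-definite, is independent of $\omega_i$, and has trace $\Tr(A)-\Tr(T_i)$. Given the other columns, the $i$th term therefore has mean $\Tr(A)$ and variance $(2/\beta)\|R_i\|_F^2$. Thus
\begin{equation}\label{eq:loo}
\E_At_{\rm LOO}=\Tr(A),\qquad \Var_A(t_{\rm LOO})\le\frac2\beta\,\E_A\bigl(\Tr(A)-\Tr(T_1)\bigr)^2 .
\end{equation}
In this sense unbiasedness costs at most one column. When there is only one column, the next theorems show that it costs everything after the first product.

\subsection{Error bounds}\label{sec:3.2}

\begin{theorem}[Uniqueness]\label{thm:unique}
Let $l\ge1$ and $2q\le n$. Suppose that two pooled estimators have the same expectation for almost every $A\in\cS$. Then they are equal with probability one for almost every $A\in\cS$, and for every $A\in\cS$ with more than $2q$ distinct eigenvalues.
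\end{theorem}

Thus $\tmc$ is the only unbiased pooled trace estimator. For a polynomial $p$ of degree at most $2q$, the only pooled estimator with mean $\Tr p(A)$ is $n\Tr(\Omega^*p(A)\Omega)/\|\Omega\|_F^2$. So no processing of $m$ improves a polynomial log-determinant estimator without changing its bias. For $l=1$ the same applies to $\Tr(T)$, to $\log\det(I+T)$ and to Lanczos quadrature.

\begin{theorem}[Variance bound]\label{thm:var}
Let $l=1$ and $2q\le n$. Let the nonzero starting vector have any distribution that does not depend on $A$. If a Krylov estimator $g$ is an unbiased trace estimator, then
\begin{equation}\label{eq:lower}
\mathcal{E}_g(A)\ \ge\ \frac{2n}{\beta n+2}\Bigl\|A-\frac{\Tr(A)}{n}I\Bigr\|_F^2
\end{equation}
for almost every $A\in\cS$, and for every $A\in\cS$ with more than $2q$ distinct eigenvalues. Equality is attained by $\tmc$, which uses one product.
\end{theorem}

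The bound survives when the bias only tends to zero.

\begin{corollary}\label{cor:limit}
In the setting of Theorem \ref{thm:var}, let $g_1,g_2,\dots$ be Krylov estimators such that $\sup_{k,A}\E_Ag_k^2<\infty$ and $\E_Ag_k\to\Tr(A)$ for almost every $A\in\cS$. If $A\in\cS$ has more than $2q$ distinct eigenvalues, then $\liminf_k\mathcal{E}_{g_k}(A)$ is at least the right side of \eqref{eq:lower}.
\end{corollary}

\begin{theorem}[Sharpness]\label{thm:sharp}
Let $l\ge1$ and $2q>n$. There is a polynomial $h(m)$ such that $\E_Ah=0$ for every Hermitian $A$, while ${\rm Cov}_A(h,\tmc)\ne0$ for almost every $A$. Consequently, for almost every $A$ there is a constant $c$ for which the unbiased estimator $\tmc+ch$ has smaller variance at $A$ than $\tmc$.
\end{theorem}

\begin{theorem}[No optimum for a block]\label{thm:block}
Let $l\ge2$ and $2ql\le n$. Let $g$ be
\begin{enumerate}
\item[\rm(i)] any block estimator that is an unbiased trace estimator, or
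\item[\rm(ii)] $\Tr(T)$ or $\log\det(I+T)$ from Algorithm \ref{alg:1}, with $q\ge2$.
\end{enumerate}
Then some block estimator has the same expectation as $g$ for almost every $A\in\cS$, and strictly smaller variance on a subset of $\cS$ of positive measure.
\end{theorem}

The closest earlier result is \cite[Theorem 1]{wimmer}. It says that, among linear nonadaptive unbiased estimators from $k$ quadratic-form queries, the least variance is obtained by averaging over $k$ random orthonormal vectors. For $k=1$ this singles out $\tmc$. Theorem \ref{thm:var} shows that $\tmc$ remains optimal, spectrum by spectrum, against all nonlinear estimators that are also given the rest of the Krylov sequence up to depth $n/2$. In particular, the independent vectors in \cite{hutchpp,chenhallman,xtrace} cannot be replaced by a cleverer use of one sequence, and a variance reduction of the kind in \cite{bhatta} cannot be made exactly unbiased.

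Hallman \cite{hallman} studies the unbiased functions of $(\Omega,A\Omega,A^2\Omega)$, which is our case $q=2$. For $n\ge4l$, Theorems \ref{thm:unique} and \ref{thm:block} show that this class contains exactly one block estimator when $l=1$, and no best one when $l\ge2$. The second statement does not exclude admissible estimators, since the competitor may be worse on other matrices.

\subsection{Proofs of Theorems \ref{thm:unique}, \ref{thm:var}, \ref{thm:sharp} and \ref{thm:block}}\label{sec:3.3}

We will make the spectrum random and show that the conditional expectations, given $m$, of symmetric polynomials in $\lambda$ are dense among all functions of $m$. An estimator of zero is orthogonal to these conditional expectations and must therefore vanish. Density follows from two dimension counts that agree exactly. We begin with three lemmas. The first is a sufficiency statement; related symmetrizations appear in \cite{wimmer,hallman}.

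\begin{lemma}\label{lem:suff}
Let $A=U\diag(\lambda)U^*$, where $U$ is Haar distributed and independent of $\Omega$. The conditional law of $(\Omega,A\Omega,\dots,A^q\Omega)$ given $G$ does not depend on $\lambda$. For $l=1$ this holds for any distribution of the nonzero starting vector, and the law of $m$ is always $\PP_\lambda$.
\end{lemma}

\begin{proof}
Fix $\Omega$, and let $W$ be orthogonal or unitary with $W\Omega=\Omega$. Replacing $U$ by $WU$ preserves its law, leaves $G$ unchanged, and multiplies the data by $W$. Two data matrices with the same $\Omega$ and $G$ have the same Gram matrix, so they differ by such a $W$. Given $(\Omega,G)$, the data are therefore uniform on one orbit of this compact group, whatever $\lambda$ is.

Moreover, given $\Omega$, the matrix $U^*\Omega/\|\Omega\|_F$ is uniform among those with Gram matrix $G_0$. Hence $\Omega$ and $G$ are conditionally independent given $G_0$. The law of $\Omega$ given $G$ is then its law given $G_0$, which does not involve $\lambda$. The distribution of $\Omega$ has not been used, and $G_0=1$ when $l=1$.
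\end{proof}

The next identity is the finite case of the Cifarelli--Regazzini formula \cite{cr}.

\begin{lemma}\label{lem:dir}
If $w\sim{\rm Dirichlet}(\theta,\dots,\theta)$ and $u_1,\dots,u_n>0$, then
$\E\bigl(\sum_iw_iu_i\bigr)^{-n\theta}=\prod_iu_i^{-\theta}$.
\end{lemma}

\begin{proof}
Let $\Gamma_i$ be independent ${\rm Gamma}(\theta)$ variables. Their sum $S$ is ${\rm Gamma}(n\theta)$ and is independent of $w=\Gamma/S$. Compute $\E\exp(-\sum_i(u_i-1)\Gamma_i)$ once by independence of the $\Gamma_i$ and once by conditioning on $w$.
\end{proof}

\begin{lemma}\label{lem:jack}
Let $d\le n$. For every partition $\mu$ with at most $d$ parts, there is a polynomial $g_\mu(m)$ with $\E_Ag_\mu=P_\mu(\lambda)$.
\end{lemma}

\begin{proof}
For small real $\xi_1,\dots,\xi_d$, take $u_i=\prod_k(1-\xi_k\lambda_i)$ in Lemma \ref{lem:dir}. With $e_j$ the elementary symmetric polynomials, \eqref{eq:weights} gives
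\[
\E_A\Bigl(1+\sum_{j=1}^d(-1)^je_j(\xi)\,m_j\Bigr)^{-n\theta}=\prod_{k,i}(1-\xi_k\lambda_i)^{-\theta}.
\]
The function under the expectation is a symmetric power series in $\xi$ whose coefficients are polynomials in $m$. It converges uniformly for small $\xi$, since $m$ is bounded. By property 1 it can be written as $\sum_\mu c_\mu g_\mu(m)P_\mu(\xi)$, over partitions with at most $d$ parts. Compare coefficients with \eqref{eq:cauchy}.
\end{proof}

\subsubsection{Structural results for the moments}\label{sec:3.3.1}

Let $\lambda$ be random in $(0,1)^n$ with density proportional to $\prod_{i<j}|\lambda_i-\lambda_j|^{2\theta}$. Let $w$ be independent of $\lambda$, and define $m$ by \eqref{eq:weights}. We write $\PP$ and $\E$ for this joint law. For a symmetric polynomial $\varphi$, put
\[
C\varphi=\E[\varphi(\lambda)\mid m].
\]
The independence used in the next proof is a form of the independence of canonical moments in the Jacobi ensemble, due to Killip and Nenciu \cite{kn}.

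\begin{lemma}\label{lem:split}
Let $q<n$. There is a bounded random vector $x\in\R^d$, generating the same $\sigma$-field as $m$, with the following property. If $\varphi$ has degree at most $D$ in each variable, then $C\varphi$ is a polynomial in $x$ of total degree at most $D$.
\end{lemma}

\begin{proof}
By \eqref{eq:de}, we may realize $(\lambda,w)$, up to ordering, by a tridiagonal matrix $J$ with density proportional to $\prod_jb_j^{2\theta(n-j)-1}$ on the set $0\prec J\prec I$. Then $m_j=(J^j)_{11}$. List the entries in the order $a_1,b_1,a_2,b_2,\dots$. Up to polynomials in earlier entries, $m_{2j-1}$ equals $b_1^2\cdots b_{j-1}^2a_j$ and $m_{2j}$ equals $b_1^2\cdots b_j^2$. Thus $m$ and the \emph{head} $(a_1,b_1,\dots,a_q,b_q)$ determine each other.

Let $J_q$ be the leading block of order $q$ and $J'$ the trailing block of order $n-q$. Put $E=\diag(1,0,\dots,0)$ and
\[
\kappa_0=b_q^2(J_q^{-1})_{qq},\qquad \kappa_1=b_q^2\bigl((I-J_q)^{-1}\bigr)_{qq},\qquad \rho=1-\kappa_0-\kappa_1 .
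\]
By Schur complements, $0\prec J\prec I$ holds if and only if $0\prec J_q\prec I$ and $\kappa_0E\prec J'\prec I-\kappa_1E$. This forces $\rho>0$. Define a tridiagonal matrix $X$ by
\[
J'=\kappa_0E+\Delta X\Delta,\qquad \Delta=\diag(\sqrt\rho,1,\dots,1).
\]
The condition on $J'$ becomes $0\prec X\prec I$. The only entries that change are $a_{q+1}=\kappa_0+\rho X_{11}$ and, if present, $b_{q+1}=\sqrt\rho\,X_{12}$. So the density factors into a function of the head and a function of $X$. Hence $X$ is independent of the head.

Let $\chi_j$ be the characteristic polynomial of the leading block of $J$ of order $j$. Let $\psi$ be that of $X$, and $\psi_1$ that of $X$ without its first row and column. Empty determinants equal one. Expansion along the first row gives
\[
\det(zI-J')=\rho\,\psi(z)+\bigl((1-\rho)z-\kappa_0\bigr)\psi_1(z).
\]
Since $\det(zI-J)=\chi_q(z)\det(zI-J')-b_q^2\chi_{q-1}(z)\psi_1(z)$, we obtain
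\begin{equation}\label{eq:charpoly}
\prod_{i=1}^n(z-\lambda_i)=F(z)\psi(z)+H(z)\psi_1(z),
\end{equation}
where the polynomials
\[
F=\rho\,\chi_q,\qquad H=\bigl((1-\rho)z-\kappa_0\bigr)\chi_q-b_q^2\chi_{q-1}
\]
depend only on the head. Together they have $2q+3$ coefficients, all bounded. By Cramer's rule,
\[
\kappa_0\chi_q(0)=-b_q^2\chi_{q-1}(0),\qquad \kappa_1\chi_q(1)=b_q^2\chi_{q-1}(1).
\]
Therefore $H(0)=H(1)=0$. Also, the coefficient of $z^q$ in $F$ and that of $z^{q+1}$ in $H$ add up to one. These three independent conditions confine $(F,H)$ to a fixed affine space of dimension $2q=d$. Let $x$ be affine coordinates on it.

The vector $x$ determines the head. Indeed, $\chi_q$ is the monic multiple of $F$, and the remainder of $H$ modulo $\chi_q$ is $-b_q^2\chi_{q-1}$. The recurrence $\chi_j=(z-a_j)\chi_{j-1}-b_{j-1}^2\chi_{j-2}$ then gives the other entries by repeated division.

Finally, a symmetric polynomial of degree at most $D$ in each variable is a polynomial of total degree at most $D$ in $e_1(\lambda),\dots,e_n(\lambda)$. By \eqref{eq:charpoly}, each $e_j(\lambda)$ is an affine function of $x$ whose coefficients are bounded functions of $X$. Averaging over the independent matrix $X$ proves the lemma.
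\end{proof}

\begin{proposition}\label{prop:complete}
Let $2q\le n$.
\begin{enumerate}
\item[\rm(a)] Every polynomial in $x$ equals $C\varphi$ for some symmetric polynomial $\varphi$.
\item[\rm(b)] If $\E|h(m)|<\infty$ and $\E[h(m)\varphi(\lambda)]=0$ for all symmetric polynomials $\varphi$, then $h(m)=0$ almost surely.
\item[\rm(c)] If $B\subset\R^d$ is Borel and $\PP(m\in B)=0$, then $\PP_\lambda(B)=0$ for almost every $\lambda\in(0,1)^n$, and for every such $\lambda$ with more than $d$ distinct entries.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Let $\mathcal{J}_D$ be the span of the $P_\mu(\lambda)$ for which $\mu$ has at most $d$ parts and $\mu_1\le D$. There are $\binom{d+D}{d}$ such partitions. Because $d\le n$, property 1 gives
\[
\dim\mathcal{J}_D=\binom{d+D}{d}.
\]
By property 1 and Lemma \ref{lem:split}, $C$ maps $\mathcal{J}_D$ into the space of polynomials in $x\in\R^d$ of total degree at most $D$. The dimension of that space is at most the same number $\binom{d+D}{d}$. So it suffices to show that $C$ is injective on $\mathcal{J}_D$.

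Let $\varphi\in\mathcal{J}_D$. By Lemma \ref{lem:jack}, $\varphi(\lambda)=\E[g(m)\mid\lambda]$ for some polynomial $g$. Then
\[
\E\,\varphi(\lambda)^2=\E[g(m)\varphi(\lambda)]=\E[g(m)\,C\varphi].
\]
If $C\varphi=0$, it follows that $\varphi=0$.

(b) We have $\E[h\,C\varphi]=\E[h\varphi]=0$. By (a), $h$ is orthogonal to all polynomials in $x$. Since $x$ is bounded, the Weierstrass theorem shows that the finite signed measure $B\mapsto\E[h\,1_{\{x\in B\}}]$ is zero. As $h$ is a function of $x$, it vanishes almost surely.

(c) The first claim is Fubini's theorem. Suppose that $\lambda$ has more than $d$ distinct entries, so that $n>d$. The points $(\lambda_i,\dots,\lambda_i^d)$ then span $\R^d$ affinely. Let $\Pi(\lambda)$ be their convex hull. The Dirichlet density is positive on the open simplex, so $\PP_\lambda$ is equivalent to Lebesgue measure on $\Pi(\lambda)$.

Choose $\lambda^{(k)}\to\lambda$ with distinct entries and $\PP_{\lambda^{(k)}}(B)=0$. Each set $B\cap\Pi(\lambda^{(k)})$ is Lebesgue null. By convexity, every interior point of $\Pi(\lambda)$ lies in $\Pi(\lambda^{(k)})$ for large $k$. Hence $B\cap\Pi(\lambda)$ is null as well.
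\end{proof}

\subsubsection{Bounds for pooled and single-vector estimators}\label{sec:3.3.2}

\begin{proof}[Proof of Theorem \ref{thm:unique}]
The difference $h$ of the two estimators is $\PP$-integrable and satisfies $\E[h\mid\lambda]=0$. Apply Proposition \ref{prop:complete}(b), and then (c) with $B=\{h\ne0\}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:var}]
Give $A$ Haar distributed eigenvectors. By Lemma \ref{lem:suff}, the conditional expectation $\bar g$ of $g$ given $m$ can be taken to be the same function of $m$ for all $\lambda$. It is an unbiased pooled trace estimator. By Theorem \ref{thm:unique}, $\bar g=\tmc$ with probability one at the matrices in the statement. Jensen's inequality gives $\mathcal{E}_g(A)\ge\mathcal{E}_{\bar g}(A)=\Var_A(\tmc)$. Now use \eqref{eq:varmc} with $\theta=\beta/2$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:limit}]
As above, we may assume that the $g_k$ are pooled. Let $\lambda^0$ be the spectrum of the given matrix, and let $\nu$ be the sum of $\PP_{\lambda^0}$ and the law of $m$ under $\PP$. Pass to a subsequence that realizes the lower limit and converges weakly in $L^2(\nu)$, say to $g$. By dominated convergence,
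\[
\E[g\varphi]=\lim_k\E[g_k\varphi]=\E[\tmc\varphi]
\]
for every symmetric polynomial $\varphi$. Proposition \ref{prop:complete} gives $g=\tmc$ almost everywhere for $\nu$. The mean square error at $\lambda^0$ is convex and continuous on $L^2(\nu)$, hence weakly lower semicontinuous. The claim follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
For small $t$, let
\begin{equation}\label{eq:Phi}
\Phi_\lambda(t)=\Bigl(\sum_iw_i(1+t\lambda_i)^{-1/\theta}\Bigr)^{-n\theta}
=\Bigl(\sum_{j\ge0}\binom{-1/\theta}{j}m_jt^j\Bigr)^{-n\theta}.
\end{equation}
Lemma \ref{lem:dir} gives $\E_A\Phi_\lambda(t)=\det(I+tA)$; for $\theta=1/2$ this identity appears in \cite{sohl}. Let $h_0$ be the coefficient of $t^{n+1}$ in \eqref{eq:Phi}. It is a polynomial in $m_1,\dots,m_{n+1}$, and $n+1\le d$. Since the determinant has degree at most $n$, we have $\E_Ah_0=0$ for all $A$.

At $\lambda=(1,0,\dots,0)$ we have $m_j=w_1$ for all $j\ge1$. There $h_0$ is a polynomial in $m_1$ whose linear coefficient is $-n\theta\binom{-1/\theta}{n+1}\ne0$. Since $w_1$ has a density, $\E_Ah_0^2>0$, and so $\E_A[h_0m_1^j]\ne0$ for some $j$ at this spectrum.

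Each function $\lambda\mapsto\E_A[h_0m_1^j]$ is a polynomial. Let $j$ be the least index for which it is not the zero polynomial. Then $j\ge1$, and $h=h_0m_1^{j-1}$ has the stated properties. For the last claim take $c=-{\rm Cov}_A(h,\tmc)/\Var_A(h)$.
\end{proof}

\subsubsection{Bounds for block estimators}\label{sec:3.3.3}

We reweight the Gaussian block so that its $l$ Krylov sequences join end to end. An optimal estimator cannot notice the reweighting, and so it inherits the limitations of a single sequence. Reading one long Krylov sequence as a block Krylov space is a device also used, with a different grouping of the vectors, in \cite{chenhallman,mmm}.

\begin{proof}[Proof of Theorem \ref{thm:block}]
Suppose that no such competitor exists, and put $N=ql$.

\emph{Step 1: orthogonality.} This step is the classical covariance argument \cite{lehmann,bahadur}. Call a block estimator $h$ \emph{null} if $\E_Ah=0$ for almost every $A$. Comparing $g$ with $g+rh$ for all rational $r$ shows that $\E_A[gh]=0$ for almost every $A$. If $h$ is bounded, then $gh$ has uniformly bounded second moments and is itself null. Hence, for every bounded null $h$,
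\begin{equation}\label{eq:orth}
\E_A[gh]=\E_A[g^2h]=0\quad\text{for almost every }A.
\end{equation}

\emph{Step 2: reweighting.} For a positive integer $s$, define $Y=(y_1,\dots,y_l)$ by
\[
y_1=\omega_1,\qquad y_{j+1}=\omega_{j+1}+sA^qy_j .
\]
Then $\Omega=L(Y)$, where $L(Y)=(y_1,\ y_2-sA^qy_1,\ \dots,\ y_l-sA^qy_{l-1})$. The map $L$ is linear with determinant one on a real space of dimension $2n\theta$. In polar coordinates, $Y/\|Y\|_F$ therefore has density $Z\mapsto\|L(Z)\|_F^{-2n\theta}$ with respect to the uniform law on the unit sphere. Put
\[
h=\bigl(\|L(\Omega)\|_F/\|\Omega\|_F\bigr)^{-2n\theta}-1 .
\]
The square of the ratio in parentheses is a real linear function of $G_0$, $G_q$ and $G_{2q}$, so $h$ is a block estimator. It has mean zero. It is bounded on $\cS$ because $\|L^{-1}\|\le1+s+\dots+s^{l-1}$.

Let $g_s$ be the value of $g$ when the starting block is $Y$. Then $\E_Ag_s^k=\E_A[g^k(1+h)]$ for $k=1,2$. By \eqref{eq:orth}, for almost every $A$ and all $s$,
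\begin{equation}\label{eq:same}
\E_Ag_s=\E_Ag,\qquad \E_Ag_s^2=\E_Ag^2 .
\end{equation}
On the other hand, as $s\to\infty$,
\begin{equation}\label{eq:chain}
s^{1-j}A^iy_j\longrightarrow A^{i+(j-1)q}\omega_1,\qquad 0\le i<q,\quad 1\le j\le l .
\end{equation}
The $N$ limit vectors are almost surely linearly independent if $A$ has at least $N$ distinct eigenvalues.

\emph{Step 3: case (i).} Let $A$ be uniform on $\cS$ and independent of $\Omega$. In this step $\E$ and the $L^2$ norm $\|\cdot\|$ refer to their joint law. Let $m'$ consist of the first $2N$ normalized moments of the single vector $\omega_1$. Then $(\lambda,m')$ has the law of Section \ref{sec:3.3.1}, with depth $N$ and Dirichlet parameter $\beta/2$. Write $C'\varphi=\E[\varphi(\lambda)\mid m']$.

Let $\cV_s$ be the span of the vectors on the left of \eqref{eq:chain}, and $\cV_\infty$ the span of their limits. Almost surely, $\cV_s\to\cV_\infty$ as $N$-dimensional subspaces. The value $g_s$ is computed from $\Omega$ and $N$ products with $A$. The vectors that are multiplied span $\cV_s$, and each is determined by $\Omega$ and the earlier products. Given all this information, $A$ is uniform on the slice
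\[
\{A'\in\cS:\ (A'-A)\cV_s=0\}.
\]
This follows by induction on the products. Given the past, $A$ is uniform on a slice and the next product is a fixed linear function of $A$. By Fubini's theorem, conditioning on its value gives the uniform law on a smaller slice.

Fix a symmetric polynomial $\varphi$, and let $\Psi_s$ be its average over the slice. The same reasoning applies to $\cV_\infty$, and Lemma \ref{lem:suff} shows that $\Psi_\infty=C'\varphi$. We claim that $\Psi_s\to\Psi_\infty$ almost surely. Choose orthonormal bases $W_s\to W_\infty$ of the orthogonal complements of $\cV_s$ and $\cV_\infty$. The slices consist of the matrices $A+W_sMW_s^*$ that lie in $\cS$, where $M$ is Hermitian and of spectral norm at most one. Since $A$ is interior to the convex set $\cS$, those $M$ for which $A+W_\infty MW_\infty^*$ lies on the boundary of $\cS$ form a null set. For all other $M$ the indicator functions of the slices converge. Dominated convergence proves the claim. As the $\Psi_s$ are uniformly bounded, $\|\Psi_s\|\to\|C'\varphi\|$.

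Let $t_1=nm_1'$ be the Monte Carlo estimator from $\omega_1$ alone. Both $t_1$ and $g_s$ are unbiased, so \eqref{eq:same} gives
\[
\E[t_1\,C'\varphi]=\E[\Tr(A)\varphi]=\E[g_s\varphi]=\E[g_s\Psi_s]\le\|g\|\,\|\Psi_s\| .
\]
In the limit, $\E[t_1\,C'\varphi]\le\|g\|\,\|C'\varphi\|$. Since $2N\le n$, Proposition \ref{prop:complete}(a) shows that the functions $C'\varphi$ are dense among the square integrable functions of $m'$. Hence $\|t_1\|\le\|g\|$. But $\|g\|\le\|\tmc\|$ by the assumed optimality of $g$, and $\|\tmc\|<\|t_1\|$ by \eqref{eq:varmc} because $l\ge2$. This is a contradiction.

\emph{Step 4: case (ii).} Here $g=\Tr f(T)$, where $f$ is continuous and strictly increasing with $f(0)=0$. Let $T_\infty$ be the compression of $A$ to the span of the limit vectors in \eqref{eq:chain} with $i\ge1$. By \eqref{eq:same} and bounded convergence,
\begin{equation}\label{eq:TT}
\E_A\Tr f(T)=\E_A\Tr f(T_\infty)
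\end{equation}
for almost every $A$.

If $A\in\cS$ has at least $N$ distinct eigenvalues, the spanning vectors for both compressions are almost surely independent. For $T$, this holds because their Gram determinant is a polynomial in the real coordinates of $\Omega$ that is nonzero at $\Omega=(v,A^qv,\dots,A^{(l-1)q}v)$ for generic $v$. Both sides of \eqref{eq:TT} are therefore continuous at such a matrix, and \eqref{eq:TT} holds there.

Take $A=\diag(\frac12,\frac12,\varepsilon,2\varepsilon,\dots,(n-2)\varepsilon)$ and let $\varepsilon\to0$. The range of $A\Omega$ contains a plane that tends to the leading eigenspace. So the left side of \eqref{eq:TT} tends to $2f(\frac12)$. The Krylov space of $\omega_1$ lies in an invariant subspace on which the eigenvalue $\frac12$ is simple. By interlacing, the right side is at most $f(\frac12)+o(1)$. This is again a contradiction.
\end{proof}

\section{Numerical examples}\label{sec:4}

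We give two examples over $\F=\R$. The numbers come from closed formulas; no simulation is involved.

\subsection{Small matrices}\label{sec:4.1}

Let $l=1$. For $n=2$ and $q=1$, the Lanczos coefficients $(a_1,b_1)$ are uniform on the half circle with diameter $[\lambda_2,\lambda_1]$. Theorem \ref{thm:unique} then reduces to the classical fact that a function on a half plane is determined by its integrals over the half circles centred on the boundary \cite{ch}.

The smallest case with $n/2<q<n$ is $n=3$, $q=2$. The function \eqref{eq:Phi} satisfies $\Phi_{\lambda+c}(t)=(1+ct)^n\Phi_\lambda(t/(1+ct))$, so its coefficient of $t^{n+1}$ is unchanged by a shift of the spectrum. We may thus compute it from the central moments $\bar m_j=\sum_iw_i(\lambda_i-m_1)^j$. Up to a constant factor it equals
\[
h=\bar m_4-\tfrac94\bar m_2^2=b_1^2\Bigl((a_2-a_1)^2+b_2^2-\tfrac54b_1^2\Bigr).
\]
This function of two Lanczos steps has mean zero for every real symmetric matrix of order three.

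For a direct check take $A=\diag(1,0,0)$. Then $m_1$ is the square of a uniform variable on $[0,1]$, and $h=v-\frac{21}{4}v^2$ with $v=m_1(1-m_1)$. We find
\[
\E_Ah=\frac2{15}-\frac{21}4\cdot\frac8{315}=0,\qquad
{\rm Cov}_A(h,\tmc)=3\Bigl(\frac2{35}-\frac2{33}\Bigr)=-\frac4{385}.
\]
So $h$ is a useful control variate at and near this matrix. For $n\ge4$, Theorem \ref{thm:unique} shows that two Lanczos steps provide no control variate at all.

\subsection{Medium sized matrices}\label{sec:4.2}

The first test matrix in \cite{lizhu} has order $n=1280$ and eigenvalues $\lambda_j=\lambda_1\tau^{j-1}$. Table \ref{tab:1} evaluates \eqref{eq:varmc} for it. By Theorems \ref{thm:unique} and \ref{thm:var}, these are the least possible errors of an unbiased trace estimator at every depth $1\le q\le639$.

\begin{table}[ht]
\centering
\caption{Least relative root mean square error of an unbiased trace estimator}\label{tab:1}
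\begin{tabular}{lcccc}
\toprule
$\tau$ & 0.98 & 0.92 & 0.90 & 0.86\\
\midrule
Krylov estimators, $l=1$ & 0.136 & 0.286 & 0.322 & 0.386\\
Pooled estimators, $l=20$ & 0.031 & 0.064 & 0.072 & 0.086\\
\bottomrule
\end{tabular}
\end{table}

In contrast, Algorithm \ref{alg:1} with $l=1$ satisfies
\begin{equation}\label{eq:geo}
\Bigl(\E_A\bigl(\Tr(A)-\Tr(T)\bigr)^2\Bigr)^{1/2}\le C_\tau\lambda_1\tau^{q},
\end{equation}
where $C_\tau$ denotes a constant depending only on $\tau$. To see this, put $r=q-1<n$. Let $\delta_i$ be the squared distance from the $i$th unit eigenvector to the range of $Q$, so that $\Tr(A)-\Tr(T)=\sum_i\lambda_i\delta_i$. For $i\le r$, use the polynomial
\[
p_i(t)=\frac t{\lambda_i}\prod_{k\le r,\ k\ne i}\frac{t-\lambda_k}{\lambda_i-\lambda_k}.
\]
For $j>r$ we have $|p_i(\lambda_j)|\le\tau^{j-i}\tau^{(r-i)^2/2}\prod_{k\ge1}(1-\tau^k)^{-2}$. If $\gamma_j$ are the Gaussian coordinates of $\omega_1$ in the eigenbasis, then
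\[
\delta_i\le\min\Bigl\{1,\ \gamma_i^{-2}\sum_{j>r}p_i(\lambda_j)^2\gamma_j^2\Bigr\}.
\]
Since $\min\{1,u\}^2\le u^{1/4}$ and $\E|\gamma_i|^{-1/2}<\infty$, we get $\E_A\delta_i^2\le C_\tau\tau^{(r-i)^2/4}$. Minkowski's inequality, with $\delta_i\le1$ for $i>r$, gives \eqref{eq:geo}.

By \eqref{eq:loo} and \eqref{eq:geo}, Algorithm \ref{alg:2} with $l=2$ is unbiased and has standard deviation $O(\tau^q)$. Thus one vector gives geometric convergence with bias, two vectors give it without bias, and one vector without bias makes no progress up to half the dimension.

\section{Concluding remarks}\label{sec:5}

For a single Krylov sequence of depth at most $n/2$, a function of the Lanczos coefficients is determined by its bias. The gain of the Krylov estimator over Monte Carlo is then inseparable from its bias, and the depth $n/2$ is the exact limit of this rigidity. The same holds for the pooled moments of any block. With the full block data the bias can be removed, but for $2ql\le n$ there is no best way to remove it.

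Three questions are left open. Corollary \ref{cor:limit} rests on compactness and gives no rate, so a quantitative trade-off between bias and variance is still missing. For $l\ge2$ we have not determined the least unbiased variance at a given spectrum, and we do not know whether the loss of a whole column in \eqref{eq:loo} is necessary. Finally, Lanczos quadrature with several independent vectors keeps the diagonals of the $G_j$, which is more than $m$ and less than $G$. We do not know whether an unbiased estimator based on those diagonals can converge as the depth grows.

\end{document}
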